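# Limits of the master stability approach for directed hypergraphs with dynamic coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Local synchronization under proportional-integral coupling on directed hypergraphs can be decided by a Master Stability Function (MSF) when the two layer Laplacians are simultaneously triangularizable. We determine how far this result extends if it must hold for all agents. Our agents are planar polynomial limit-cycle oscillators coupled through one coordinate, and the integral Laplacian has a simple zero eigenvalue. We show that every network violating the triangularizability assumption is unstable for some oscillator whose MSF is negative at all pairs of transverse eigenvalues. We then prove a sharp lower bound for any replacement of the spectra. Draw the two Laplacians of an $N$-node network from a distribution with a density, and fix at most $(N-1)^2$ statistics of their transverse parts, analytic almost everywhere. For a suitable oscillator, every stability test based on these statistics errs with probability at least $1/2-\varepsilon$. In contrast, $(N-1)^2+1$ such statistics decide stability on almost all networks, for all oscillators. Both negative results come from oscillators that approximately evaluate a prescribed noncommutative polynomial of the Laplacians during each period. We also give an explicit family of ten-dimensional agents that share one MSF, all of which synchronize on two connected undirected graphs if and only if the Laplacians commute.

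## 1. Introduction

The Master Stability Function separates the study of synchronization into two tasks [1]. The agent determines a stability region, and the network supplies eigenvalues that must lie in it. For a single coupling layer, this works even when the Laplacian is not diagonalizable [2], and three coupled oscillators suffice to probe the whole region [3].

Proportional-integral (PI) coupling adds a second layer, whose purpose is to reject constant mismatches between the agents [4,5]. Thomas Vadakkan, De Lellis and di Bernardo [6] recently derived an MSF for PI coupling on directed hypergraphs. It is evaluated at pairs of eigenvalues, one from each layer, under the assumption that the Laplacians can be triangularized together. They leave open whether less restrictive conditions suffice.

Similar assumptions appear elsewhere in the theory of multilayer networks [7,8]. When they fail, one can study the coupled variational equations [9], or seek a common block diagonal [10] or block triangular [11] form. The finest such forms are optimal among changes of coordinates, but block diagonalization gives essentially no reduction on random networks [12]. These results leave room for criteria that do not come from a change of coordinates. Indeed, spectral predictions remain accurate in simulations of some noncommuting multiplex networks [13], and PI consensus at an equilibrium has an exact criterion for all pairs of layers (Remark 2). In the opposite direction, Peng and Liu [14] show that one spectrum cannot decide stability when the linearized nodes differ. In the setting of [6], however, all nodes have the same linearization.

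The present work proves lower bounds that are not restricted to changes of coordinates. Specifically, for integral Laplacians with a simple zero eigenvalue: 1) we characterize the finite families of networks that can be separated by the stability of a planar oscillator; 2) we show that the assumption of [6] is necessary, network by network, for its criterion to hold for all agents; 3) we show that exactly $(N-1)^2+1$ almost everywhere analytic statistics are needed to decide stability for all oscillators on generic networks, and that with fewer the worst-case error probability is arbitrarily close to $1/2$; 4) we give explicit agents whose instability leaves no trace in their MSF.

Several earlier ideas enter the construction. Evaluating a formula in three registers by elementary matrices is due to Ben-Or and Cleve [15]. Generating polynomials in an unknown parameter by commutators is the method of ensemble control [16], and the power of periodic feedback for simultaneous stabilization goes back to [17]. Theorem 2 is a dynamical analogue of the theorem of Klep and Volčič on singularity sets of matrix pencils [18]. Planar oscillators with prescribed orbits and phase responses are designed in [19]. Here the three registers are the phase, amplitude and integral perturbations of an autonomous planar oscillator, whose orbit cannot cross itself.

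Section 2 collects notation and algebraic facts, and Section 3 states the problem. Section 4 contains the construction and the lower bounds. Section 5 gives explicit applications, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the operator norm, $\operatorname{spec}$ for the spectrum, $\operatorname{spr}$ for the spectral radius, and $[A,B]=AB-BA$. The vector $e_1$ is the first coordinate vector of $\mathbb R^2$, and semicolons denote vertical concatenation.

A *pair* $X=(P,Q)$ of size $m$ consists of two real or complex $m\times m$ matrices. We set $\|X\|=\max(\|P\|,\|Q\|)$ and call $X$ *regular* if $Q$ is invertible. Two pairs are *similar* if one change of basis carries the first to the second. Let $\mathcal A$ be the algebra of real polynomials in two noncommuting variables, also written $P,Q$. Its monomials, including $1$, are called *words*. The value of $a\in\mathcal A$ at $X$ is $a(X)$.

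### 2.1. Irreducible factors

A pair is *irreducible* over $\mathbb R$ or $\mathbb C$ if its matrices have no common nontrivial invariant subspace over that field. Every pair has a block triangular form with irreducible diagonal blocks. These real or complex *factors* are unique up to order and similarity. We use four classical facts.

- **(F1) Interpolation.** Given pairwise nonsimilar real pairs $Z_1,\dots,Z_k$, irreducible over $\mathbb R$, and $a_1,\dots,a_k\in\mathcal A$, some $a\in\mathcal A$ satisfies $a(Z_i)=a_i(Z_i)$ for all $i$. Indeed, by Wedderburn's theorem [20] the kernels of the evaluations are distinct maximal ideals, so the Chinese remainder theorem applies.
- **(F2) Burnside's theorem [20].** The words in a pair of size $m$ that is irreducible over $\mathbb C$ span all $m\times m$ matrices.
- **(F3) The Amitsur–Levitzki theorem [21].** The multilinear polynomial $\sum_\pi\operatorname{sgn}(\pi)x_{\pi(1)}\cdots x_{\pi(2k)}$ vanishes on matrices of size at most $k$. It does not vanish identically on matrices of size $k+1$.
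- **(F4) Formanek's theorem [22].** For each $m$, there is a real polynomial in several noncommuting variables, without constant term, whose values on real $m\times m$ matrices are all scalar and not all zero.

Let $\mathcal G_m\subset\mathbb R^{2m^2}$ be the set of regular real pairs of size $m$ that are irreducible over $\mathbb C$. By (F2), it is the complement of a proper algebraic set. Hence it is open, dense and of full measure.

## 3. Problem Statement

We consider the closed-loop network of [6] with constant additive mismatches $\mu_i$:

$$
\begin{aligned}
\dot x_i&=f(x_i)+\mu_i+\sum_{e\in\mathcal E_P^i}(\sigma_e)_P\,g(x_e^{\mathcal T}\alpha_e-x_e^{\mathcal H}\beta_e)+u_i,\\
\dot u_i&=\sum_{e\in\mathcal E_I^i}(\sigma_e)_I\,g(x_e^{\mathcal T}\alpha_e-x_e^{\mathcal H}\beta_e),\qquad i=1,\dots,N.
\end{aligned}\tag{1}
$$

The sums run over the proportional and integral hyperedges that have node $i$ as a head. The argument of $g$ is a weighted mean of the tail states minus a weighted mean of the head states.

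An *oscillator* is a polynomial vector field $f$ on $\mathbb R^2$ together with an exponentially stable limit cycle $s(t)$, of period $T$. Until Section 5, we take $g(z)=[z_1;0]$ or $g(z)=[\tanh z_1;0]$. These are the planar versions of the couplings used for Lorenz systems in [6]. The mismatches and integral states lie along $e_1$. Then $x_i=s(t)$, $u_i=-\mu_i$ solves (1).

Linearizing the two sums gives signed Laplacians $L^P,L^I$ with zero row sums. Put $m=N-1$, and let the columns of $V\in\mathbb R^{N\times m}$ be an orthonormal basis of the vectors with zero sum. We identify the network with the pair

$$P=V^{\mathsf T}L^PV,\qquad Q=V^{\mathsf T}L^IV.$$

With $F(t)=\mathbf J_xf(s(t))$, the first-order transverse dynamics are

$$
\dot\eta=(F(t)\otimes I_m)\eta-e_1\otimes(P\eta_1+\gamma),\qquad \dot\gamma=Q\eta_1.\tag{2}
$$

Here $\eta=[\eta_1;\eta_2]$ collects the transverse perturbations of the two coordinates, and $-\gamma$ is that of the integral states.

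Equation (2) makes sense for any complex pair $X$. Let $M_f(X)$ be its monodromy matrix, and put $r_f(X)=\operatorname{spr}M_f(X)$. We call $f$ *stable on $X$* if $r_f(X)<1$, and *unstable on $X$* if $r_f(X)>1$. Pairs of size one give

$$\mathrm{MSF}(\varphi,\varrho)=T^{-1}\log r_f(\varphi,\varrho).$$

This is the MSF of [6] after omitting the integrator component that $g$ never drives, which only contributes a zero exponent.

A block triangular form of $X$ also makes (2) block triangular. Therefore, over either field,

$$r_f(X)=\max\{r_f(Z): Z\text{ is a factor of }X\}.\tag{3}$$

The projected Laplacians of [6] are $VPV^{\mathsf T}$ and $VQV^{\mathsf T}$. Thus regularity means that the integral Laplacian has a simple zero eigenvalue, and the hypothesis of [6] takes the following form.

**Assumption 1.** The pair $(P,Q)$ is regular, and all its complex factors have size one.

Under Assumption 1, equation (3) is the criterion $\max_i\mathrm{MSF}(\lambda_i^P,\lambda_i^I)<0$. The complete integral layer of [6, Theorem 3] is included, because its matrix $Q$ is scalar. We ask whether any other network admits this criterion, and how much information about the network any other criterion must use.

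## 4. Results

We first show that a planar oscillator can evaluate polynomials of the two layers.

**Theorem 1 (Realization).** *For every $a\in\mathcal A$ and $R,\varepsilon>0$, there is an oscillator $f$ such that*

$$\big\|M_f(X)-\operatorname{diag}\big(I-a(X)Q,\ 0,\ I-Qa(X)\big)\big\|\le\varepsilon$$

*for all complex pairs $X=(P,Q)$, of all sizes, with $\|X\|\le R$.*

**Proof.** Assume $R\ge1$. All limits below are uniform over pairs of all sizes with $\|X\|\le R$. We use the following bound for the transition matrices of two linear systems with generators $A(t)$ and $B(t)$:

$$\|U_A-U_B\|\le e^{\int(\|A\|+\|B\|)}\int\|A-B\|.$$

We construct $F(t)$ first, then the orbit, and finally the vector field.

*Step 1: segments.* Let

$$\mathcal S=\{S\in\mathbb R^{2\times2}:\det S>0,\ S_{11}+S_{21}>0\}.$$

This open set is path connected: the first column ranges over a half-plane, and so does the second once the first is fixed.

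A *segment* is a smooth path $\Phi:[0,\tau]\to\mathcal S$, constant near both ends, with $\Phi(0)=I$ and $\Phi(\tau)e_1=e_1$. The column $\Phi(t)e_1$ will be the velocity of the orbit. Let $U_\Phi(X)$ be the transition matrix of (2) on $[0,\tau]$ for $F=\dot\Phi\Phi^{-1}$.

Call a function of $X$ *attainable* if it is a limit of functions $U_\Phi$. Following a segment $\Phi_1$ by $\Phi_2(t)\Phi_1(\tau_1)$ gives a segment with transition matrix $U_{\Phi_2}U_{\Phi_1}$. Thus products and limits of attainable functions are attainable.

The substitution $\eta=(\Phi\otimes I)\xi$ turns (2) into

$$
\frac{d}{dt}\begin{bmatrix}\xi\\ \gamma\end{bmatrix}=D(b,c)\begin{bmatrix}\xi\\ \gamma\end{bmatrix},\qquad
D(b,c)=\begin{bmatrix}-bc^{\mathsf T}\otimes P&-b\otimes I\\ c^{\mathsf T}\otimes Q&0\end{bmatrix},\tag{4}
$$

where $b=\Phi^{-1}e_1$ and $c=\Phi^{\mathsf T}e_1$. We regard these matrices as having $3\times3$ blocks. For $i\ne j$, let $E_{ij}(a)$ be the identity with $a$ added in block $(i,j)$.

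If a fixed segment is traversed in a time tending to zero, the transition matrix of (4) tends to $I$. Hence $\operatorname{diag}(\Phi(\tau)\otimes I,I)$ is attainable. Upper triangular segments now give $E_{12}(t)$ for all real $t$, and $\operatorname{diag}(1,\delta,1)$ for all $\delta>0$. Letting $\delta\to0$ gives $\Pi=\operatorname{diag}(1,0,1)$.

*Step 2: three more operations.* Suppose that $b,c\in\mathbb R^2$ satisfy $c^{\mathsf T}b=1$, and that $c_1>0$ or $b_2<0$. For a suitable $\omega>0$, the matrix

$$S=\begin{bmatrix}c_1&c_2\\-\omega b_2&\omega b_1\end{bmatrix}$$

belongs to $\mathcal S$. It satisfies $S^{-1}e_1=b$ and $S^{\mathsf T}e_1=c$. Move from $I$ to $S$ inside $\mathcal S$, rest there for a time $\tau$, and return. Letting the travel times tend to zero shows that $\exp(\tau D(b,c))$ is attainable.

For $t>0$, apply this with the following choices and let $k\to\infty$.

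| $b$ | $c$ | $\tau$ | limit of $\exp(\tau D(b,c))$ |
|---|---|---|---|
| $[0;\mp k]$ | $[1/k;\mp1/k]$ | $t/k$ | $E_{23}(\pm t)$ |
| $[\pm1/k;-1/k]$ | $[\pm k;0]$ | $t/k$ | $E_{31}(\pm tQ)$ |
| $[0;-k]$ | $[\pm k;-1/k]$ | $t/k^2$ | $E_{21}(\pm tP)$ |

In each row, every block of $\tau D(b,c)$ other than the indicated one is $O(1/k)$.

*Step 3: evaluating the polynomial.* Let $J_{ij}$ be the set of $p\in\mathcal A$ such that $E_{ij}(tp)$ is attainable for all real $t$. It is a linear subspace. For distinct $i,j,k$, the identity

$$E_{ij}(p)E_{jk}(q)E_{ij}(-p)E_{jk}(-q)=E_{ik}(pq)$$

gives $J_{ij}J_{jk}\subset J_{ik}$.

We know that $1\in J_{12}\cap J_{23}$, $Q\in J_{31}$ and $P\in J_{21}$. It follows that $Q\in J_{21}\cap J_{32}$. If a word $w$ lies in $J_{23}$, then $w\in J_{13}$, and so $Pw,Qw\in J_{21}J_{13}\subset J_{23}$. By induction $J_{23}=\mathcal A$, and consequently $\mathcal AQ\subset J_{21}$. Thus

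$$
\begin{aligned}
\Pi E_{12}(1)E_{21}(-aQ)\Pi&=\operatorname{diag}(1-aQ,0,1),\\
\Pi E_{32}(Q)E_{23}(-a)\Pi&=\operatorname{diag}(1,0,1-Qa)
\end{aligned}
$$

are attainable. So is their product $W$, which is the matrix in the statement.

*Step 4: closing the orbit.* Choose a segment with $\|U_\Phi-W\|\le\varepsilon_1$, and set

$$s(t)=\int_0^t\Phi(t')e_1\,dt'.$$

Then $\ddot s=F\dot s$. The definition of $\mathcal S$ gives $\dot s_1+\dot s_2>0$, so this arc is a graph over a line and does not cross itself. Its velocity is $e_1$ near both ends.

Its horizontal displacement $\Delta=\int_0^\tau c_1\,dt$ is small. To see this, take $P=0$ and $Q=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, and solve (4) from $(\xi_1,\xi_2,\gamma)=(I,0,0)$. Since $Q^2=0$, we have $Q\gamma=0$, so $Q\xi_1$ and $Q\xi_2$ are constant. Hence $\dot\gamma=c_1Q$, and block $(3,1)$ of $U_\Phi$ equals $\Delta Q$. That block of $W$ is zero, so $|\Delta|\le\varepsilon_1$.

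Complete the arc to a smooth simple closed curve by a return arc. Parametrize the latter by arclength $\ell\in[0,\ell_0]$, with tangent angle $\theta(\ell)\in2\pi\mathbb Z$ near its ends. Traverse it at a smooth speed $v(\ell)\ge1$, equal to $1$ near the ends. On this arc use $F=\dot\Phi\Phi^{-1}$ with

$$\Phi=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix}\begin{bmatrix}v&0\\0&\sqrt v\end{bmatrix}.$$

This frame equals $I$ near both ends. Its first column is the velocity, so again $\ddot s=F\dot s$. In (4) we now have

$$b=[v^{-1}\cos\theta;\,-v^{-1/2}\sin\theta],\qquad c=[v\cos\theta;\,-v^{1/2}\sin\theta].$$

The generator with respect to arclength is $v^{-1}D(b,c)$. Its block $(3,1)$ is $Q\cos\theta$, and all other blocks are $O(v^{-1/2})$. Let $v\to\infty$ pointwise on $(0,\ell_0)$. By dominated convergence, the transition matrix along the return arc tends to

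$$E_{31}\Big(Q\int_0^{\ell_0}\cos\theta\,d\ell\Big)=E_{31}(-\Delta Q).$$

Taking $\varepsilon_1$ small and then $v$ large, we obtain a smooth periodic $F$ whose monodromy in (2) is as close to $W$ as we wish. We also obtain a simple closed curve $s$ with $\dot s\ne0$ and $\ddot s=F\dot s$.

*Step 5: the vector field.* Let $n(t)$ be the unit normal to $s$. On a tubular neighborhood of the curve, define

$$f_0\big(s(t)+y\,n(t)\big)=\dot s(t)+yF(t)n(t).$$

Then $s$ is an orbit of $f_0$. Differentiating in $t$ and $y$ at $y=0$ gives $\mathbf J_xf_0(s(t))=F(t)$.

At the scalar pair $(0,0)$, the upper left $2\times2$ block of the monodromy is the monodromy of the isolated agent. It is close to $\operatorname{diag}(1,0)$. Its determinant is the nontrivial Floquet multiplier, so the cycle is exponentially stable.

Finally, approximate $f_0$ by polynomial fields in the $C^1$ norm on a compact neighborhood of the cycle. The hyperbolic cycle persists, and its period and the Jacobian along it converge to those of $f_0$. The monodromy matrices of (2) therefore converge uniformly. ∎

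The matrices $I-a(X)Q$ and $I-Qa(X)$ have the same spectrum. Moreover, the spectral radius is uniformly continuous on bounded sets of matrices of a fixed size. Hence, given $a$, $\varepsilon$, and bounds on the size and norm of $X$, some oscillator satisfies

$$|r_f(X)-\operatorname{spr}(I-a(X)Q)|\le\varepsilon\tag{5}$$

for all pairs within those bounds.

We can now show that (3) is the only relation, valid for all oscillators, among the stability properties of finitely many regular networks.

**Theorem 2 (Separation).** *Let $X_1,\dots,X_k$ and $Y_1,\dots,Y_l$ be regular real pairs of any sizes. Some oscillator is stable on every $X_i$ and unstable on every $Y_j$ if and only if each $Y_j$ has a real factor that is not similar to a real factor of any $X_i$.*

**Proof.** Necessity follows from (3). For sufficiency, note that $Q^{-1}$ is a real polynomial in $Q$ on each factor. By (F1), choose $a$ equal to $Q^{-1}$ on the factors of the $X_i$, and to $-Q^{-1}$ on the remaining factors of the $Y_j$. Then $I-aQ$ equals $0$ and $2I$, respectively. Apply (5) with $\varepsilon=1/2$, and then (3). ∎

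In particular, two regular networks synchronize the same oscillators exactly when they have the same set of real factors up to similarity. Next, we separate one network from an infinite family of networks with smaller factors.

**Theorem 3.** *Let $Y$ be a regular real pair with a complex factor of size $p\ge2$, and let $R>0$. Let $K\subset\mathbb C$ be compact and symmetric about the real axis, with $0$ in the unbounded component of its complement. Then some oscillator is unstable on $Y$ and stable on every complex pair $X=(P,Q)$, of any size, such that $\|X\|\le R$, $\operatorname{spec}Q\subset K$, and all complex factors of $X$ have size less than $p$.*

**Proof.** By Runge's theorem, there is a polynomial $q$ with $|1-zq(z)|\le1/2$ on $K$. By symmetry, its coefficients can be taken real.

Let $Z=(P_Z,Q_Z)$ be the given factor of $Y$. By (F2) and multilinearity, we can substitute words into the polynomial of (F3), with $k=p-1$, to obtain $a_0\in\mathcal A$ with $a_0(Z)\ne0$. This $a_0$ vanishes on all pairs of size less than $p$. Since $Q_Z$ is invertible, (F2) also gives a word $w$ with

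$$\operatorname{tr}\big(w(Z)a_0(Z)Q_Z\big)\ne0.$$

Set $a=q(Q)+\kappa wa_0$. The modulus of the trace of $I-a(Z)Q_Z$ tends to infinity with $\kappa$, so we can fix $\kappa$ such that its spectral radius is at least $2$. On pairs of size less than $p$ with $\operatorname{spec}Q\subset K$, the spectral radius of $I-aQ=I-q(Q)Q$ is at most $1/2$.

Apply (5) with $\varepsilon=1/4$ to sizes at most $p$ and norms at most $\max(R,\|Z\|)$. The factors of each $X$ in the statement can be obtained by a unitary change of basis, so they have norm at most $R$. Equation (3) completes the proof. ∎

**Corollary 3.1 (Necessity of Assumption 1).** *For a regular real pair $Y=(P,Q)$, the following are equivalent.*

1. *Assumption 1 holds.*
2. *The eigenvalues of $P$ and $Q$ can be paired so that every oscillator is stable on $Y$ exactly when $\max_i\mathrm{MSF}(\lambda_i^P,\lambda_i^I)<0$.*
3. *Every oscillator whose MSF is negative on all of $\operatorname{spec}P\times\operatorname{spec}Q$ is stable on $Y$.*

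*Moreover, if $Y$ has no complex factor of size one, some oscillator is stable on $Y$ although its MSF is positive on all of $\operatorname{spec}P\times\operatorname{spec}Q$.*

**Proof.** Statement 1 implies statement 2 by (3), and statement 2 implies statement 3. If statement 1 fails, Theorem 3 with $K=\operatorname{spec}Q$ and $R=\|Y\|$ disproves statement 3.

For the last claim, regard each $(\varphi,\varrho)\in\operatorname{spec}P\times\operatorname{spec}Q$ as a real pair acting on $\mathbb C=\mathbb R^2$. This preserves $r_f$, because $F$ is real. The real factors of these pairs commute, whereas no real factor of $Y$ commutes. Theorem 2 applies. ∎

**Remark 1.** For $Y\in\mathcal G_{N-1}$ with $N\ge3$, the oscillator of Theorem 3 is stable on every network with fewer than $N$ nodes that obeys the bounds $R$ and $K$. It is nevertheless unstable on $Y$. This contrasts with the three-node probe available for one layer [3].

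We now allow arbitrary statistics in place of the eigenvalues. The main tool is that, on generic networks, the leading multiplier can approximate any continuous similarity invariant.

**Proposition 1.** *Let $\mathcal K\subset\mathcal G_m$ be compact. Let $h:\mathcal K\to[0,\infty)$ be continuous and take equal values on similar pairs. For every $\varepsilon>0$, some oscillator satisfies $|r_f-h|\le\varepsilon$ on $\mathcal K$.*

**Proof.** The elements of $\mathcal A$ that are scalar on all real pairs of size $m$ define a unital algebra $\mathcal Z$ of continuous real functions on $\mathcal K$. These functions take equal values on similar pairs.

They also separate nonsimilar pairs $X,Y\in\mathcal K$. Indeed, let $c$ be the polynomial of (F4), and choose real matrices with $c(A_1,\dots,A_k)\ne0$. By (F1) and (F2), there are $a_i\in\mathcal A$ with $a_i(X)=A_i$ and $a_i(Y)=0$. Then $c(a_1,\dots,a_k)$ defines an element of $\mathcal Z$ that vanishes at $Y$ but not at $X$.

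By the Stone–Weierstrass theorem on the quotient of $\mathcal K$, every continuous similarity invariant is a uniform limit of elements of $\mathcal Z$. The Cayley–Hamilton theorem gives

$$(1-h(X))Q^{-1}=\sum_{j=0}^{m-1}h_j(X)Q^j,$$

where the $h_j$ are such invariants. Approximating them, we obtain $a\in\mathcal A$ with $I-a(X)Q$ uniformly close to $h(X)I$. Now apply (5). ∎

In the next theorem, *analytic almost everywhere* means real analytic on an open set of full Lebesgue measure. This includes all semialgebraic maps, such as ordered eigenvalues, singular values and minors.

**Theorem 4 (Number of network parameters).** *Let $m=N-1\ge2$ and $d\le m^2$.*

*(a) Let $X$ be a random real pair of size $m$ with a density, and let $\Psi:\mathbb R^{2m^2}\to\mathbb R^d$ be analytic almost everywhere. For every $\varepsilon>0$, there is an oscillator such that, for every Borel set $\Omega\subset\mathbb R^d$, the test "stable if and only if $\Psi(X)\in\Omega$" is wrong with probability at least $1/2-\varepsilon$.*

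*(b) Let $\psi_1,\dots,\psi_k:\mathcal O\to\mathbb R^d$ be any finite number of $C^1$ maps on a nonempty open set $\mathcal O\subset\mathbb R^{2m^2}$. There is an oscillator for which no test of the form "stable if and only if $\psi_j(X)\in\Omega_j$ for all $j$" is correct throughout $\mathcal O$, whatever the sets $\Omega_j$.*

*(c) There is a semialgebraic map $\Psi:\mathcal G_m\to\mathbb R^{m^2+1}$ such that, for every oscillator, $r_f(X)$ depends only on $\Psi(X)$.*

**Proof.** A similarity class is a smooth image of the manifold $\{S:|\det S|=1\}$, which has dimension $m^2-1$. It therefore has measure zero in any $C^1$ submanifold of dimension at least $m^2$.

(a) The map $\Psi$ is analytic and has locally constant rank on an open subset of $\mathcal G_m$ of full measure. By the rank theorem, this subset is covered by countably many charts $(y,z)$ in which $\Psi$ depends only on $y$, and $z$ has at least $2m^2-d\ge m^2$ coordinates.

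Let $\Theta$ record the first chart containing $X$ and the coordinate $y$ of $X$ in that chart. Then $\Psi(X)$ is a function of $\Theta$. Conditionally on $\Theta$, the coordinate $z$ has a density. Let $X'$ be a conditionally independent copy of $X$ given $\Theta$. By the first paragraph, $X$ and $X'$ are almost surely not similar.

Enumerate the words as $w_1,w_2,\dots$. By (F1), their traces separate nonsimilar pairs in $\mathcal G_m$. Partition $\mathcal G_m$ into cells according to the integers

$$\lfloor2^k\operatorname{tr}w_j(X)\rfloor,\qquad j=1,\dots,k.$$

For large $k$, the probability that $X$ and $X'$ lie in the same cell is at most $\varepsilon^2$.

Assign independent uniform signs to the cells. This defines a similarity invariant $\chi:\mathcal G_m\to\{\pm1\}$. Averaged over the signs, the quantity

$$\mathbb E\big[\mathbb E(\chi(X)\mid\Theta)^2\big]=\mathbb E[\chi(X)\chi(X')]$$

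equals the probability of lying in the same cell. Fix signs for which it is at most $\varepsilon^2$. By the Cauchy–Schwarz inequality, $|\mathbb E[\chi(X)u(\Theta)]|\le\varepsilon$ for every measurable $u$ with values $\pm1$. Thus every such $u(\Theta)$ differs from $\chi(X)$ with probability at least $(1-\varepsilon)/2$.

Choose compact sets $\mathcal K_\pm\subset\{\chi=\pm1\}$ of total probability at least $1-\varepsilon/2$. Apply Proposition 1 with $h=0$ on $\mathcal K_+$ and $h=2$ on $\mathcal K_-$. The resulting oscillator is stable on $\mathcal K_+$ and unstable on $\mathcal K_-$. Every test based on $\Psi$ is then wrong with probability at least $(1-\varepsilon)/2-\varepsilon/2$.

(b) Shrink $\mathcal O$ to a nonempty open subset of $\mathcal G_m$ on which every $\psi_j$ has constant rank. Fix $Y$ in it. The level set of $\psi_j$ through $Y$ has dimension at least $m^2$, so it contains a pair $X_j$ not similar to $Y$.

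By Theorem 2, some oscillator is stable on $X_1,\dots,X_k$ and unstable on $Y$. A correct test must accept each $X_j$, so $\psi_j(Y)=\psi_j(X_j)\in\Omega_j$ for all $j$. It then accepts $Y$, a contradiction.

(c) This is the classical count of parameters of a matrix pair. We use semialgebraic choice, the fibre dimension formula and cell decomposition [23]. There is a semialgebraic map that selects one representative from each similarity class in $\mathcal G_m$. By (F2), only scalars commute with a pair in $\mathcal G_m$, so each class has dimension $m^2-1$. The set of representatives therefore has dimension $m^2+1$.

This set is a finite disjoint union of cells, each semialgebraically homeomorphic to an open cube of dimension at most $m^2+1$. Placing these cubes disjointly in $\mathbb R^{m^2+1}$ gives a map $\Psi$ whose level sets are the similarity classes. The function $r_f$ is constant on each class. ∎

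The map $L\mapsto V^{\mathsf T}LV$ takes the matrices with zero row sums onto $\mathbb R^{m\times m}$. Hence part (a) applies whenever the two Laplacians have a joint density, for example on complete digraphs with random positive weights. The two spectra amount to $2m\le m^2$ real parameters, so for $N\ge3$ it covers every test based on them. Part (b) shows that adding modes does not help: an exact criterion of master stability type needs a single mode with at least $(N-1)^2+1$ parameters.

**Remark 2.** Oscillation is essential. At an equilibrium, for agents of any dimension and $G=\mathbf J_xg(0)$, the transverse characteristic polynomial is, up to a power of $z$,

$$\det\big[z(zI-F)\otimes I+G\otimes(zP+Q)\big].$$

Triangularizing $zP+Q$ for each $z$ shows that it depends on the network only through $\det(\lambda I-zP-Q)$. This polynomial has $m(m+3)/2$ free coefficients, which is at most $m^2$ when $N\ge4$. Bounded trajectories of autonomous agents on $\mathbb R$ converge to equilibria. For $N\ge4$, the agent dimension two in Theorem 4 is therefore the smallest possible.

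## 5. Applications

Theorem 1 gives no bound on the degree of the vector field. In this section we give an explicit cubic agent of higher dimension and apply it to two small networks. We use $g(z)=z$, so every integrator is driven and the master equation is exactly that of [6].

### 5.1. An instability that is invisible to the MSF

For $\kappa\ge0$, define $f_\kappa$ on $\mathbb C^5=\mathbb R^{10}$ by

$$
\begin{aligned}
\dot w&=(1+\mathrm i)w-|w|^2w,\\
\dot y_1&=-y_1+\kappa v,&\dot y_2&=-y_2+wy_1,\\
\dot y_3&=-y_3+\kappa wv,&\dot y_4&=-y_4+\bar wy_3,
\end{aligned}
$$

where $v=y_4-\bar wy_2$. It has the periodic orbit $w=e^{\mathrm it}$, $y=0$.

**Proposition 2.** *This orbit is an exponentially stable limit cycle for every $\kappa$. Its MSF does not depend on $\kappa$ anywhere in $\mathbb C^2$, and is negative for all real $\varphi,\varrho>0$. However, on every real pair for which $[P,Q]$ is not nilpotent, $f_\kappa$ is unstable for all sufficiently large $\kappa$.*

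**Proof.** Along the orbit, the perturbations of $w$ and $y$ decouple. Multiply the perturbations of $y_2$, $y_3$ and their integrators by $e^{-\mathrm it}$. The transverse $y$-system then has constant coefficients. Put

$$A(z)=(z+1)I+P+Q/z,\qquad A_0=A(z),\qquad A_1=A(z+\mathrm i).$$

Solutions proportional to $e^{zt}$, with $z\ne0,-\mathrm i$, satisfy

$$A_0y_1=\kappa v,\quad A_1y_2=y_1,\quad A_1y_3=\kappa v,\quad A_0y_4=y_3,\quad v=y_4-y_2.$$

By elimination, the characteristic polynomial is

$$\det(zA_0)^2\,\det\big((z+\mathrm i)A_1\big)^2\,\det\big(I-\kappa[A_0^{-1},A_1^{-1}]\big).\tag{6}$$

For scalar pairs, the last factor equals $1$. For complex $\varphi,\varrho$, the complexified real system consists of this system and its copy with $\mathrm i$ replaced by $-\mathrm i$. The same cancellation occurs in both, so the MSF does not depend on $\kappa$.

For the isolated agent, the same calculation without integrators gives the $y$-exponents $-1$ and $-1-\mathrm i$. The radial exponent of $w$ is $-2$. Hence the cycle is exponentially stable.

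Now let $\varphi,\varrho>0$. The roots of (6) are those of $z^2+(1+\varphi)z+\varrho$ and their translates by $-\mathrm i$, so they have negative real parts. In the rotating frame, the $w$-perturbation obeys

$$\dot\zeta=-2\operatorname{Re}\zeta-\varphi\zeta-\gamma,\qquad\dot\gamma=-\mathrm i\gamma+\varrho\zeta.$$

The derivative of $\varrho|\zeta|^2+|\gamma|^2$ is $-4\varrho(\operatorname{Re}\zeta)^2-2\varrho\varphi|\zeta|^2$. Since $\zeta\equiv0$ forces $\gamma\equiv0$, LaSalle's principle shows that this linear system is exponentially stable. Thus the MSF is negative.

For matrix pairs,

$$[A_0^{-1},A_1^{-1}]=\frac{-\mathrm i}{z(z+\mathrm i)}\,A_0^{-1}A_1^{-1}[P,Q]A_1^{-1}A_0^{-1}.$$

Put $z=\kappa^{1/6}u$. As $\kappa\to\infty$, the last factor of (6) converges, locally uniformly for $u\ne0$, to

$$\det\big(I+\mathrm iu^{-6}[P,Q]\big).$$

If $\lambda\ne0$ is an eigenvalue of $[P,Q]$, this function vanishes at the six roots of $u^6=-\mathrm i\lambda$, and it is not identically zero. One of these roots has positive real part. By Hurwitz's theorem, (6) has a root with positive real part for all large $\kappa$. ∎

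### 5.2. Undirected layers

Suppose that both layers are connected undirected graphs with positive weights. Then $P$ and $Q$ are positive definite. If they commute, they are simultaneously diagonalizable, and every $f_\kappa$ is stable. Otherwise $[P,Q]$ is a nonzero real skew-symmetric matrix, so it is not nilpotent. Hence *all the agents $f_\kappa$ are stable if and only if the two Laplacians commute.*

For example, use the path $1$–$2$–$3$ in both layers. Every $f_\kappa$ is stable for all positive gains. Now replace the integral layer by the path $2$–$1$–$3$. Both spectra are unchanged, but the Laplacians no longer commute. For any fixed positive gains, $f_\kappa$ is unstable for large $\kappa$.

### 5.3. Directed layers with the spectra of complete graphs

Let $N=4$, and let $V$ consist of the three nonconstant columns of a normalized Hadamard matrix, with entries $\pm1/2$. Set

$$L^P=V(4I+A)V^{\mathsf T},\qquad L^I=V(4I+B)V^{\mathsf T},$$

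where

$$A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0&0&0\\1&0&0\\0&-1&0\end{bmatrix}.$$

These are Laplacians of complete digraphs with weights in $[1/2,3/2]$. Every linear combination of $A$ and $B$ is nilpotent; this is a classical example of the property L of Motzkin and Taussky [24].

Consequently, every linear combination of $L^P$ and $L^I$ has the same spectrum as for two unweighted complete graphs. By Remark 2, the transverse eigenvalues at any equilibrium are also the same for the two networks. Yet $[P,Q]=\operatorname{diag}(1,-2,1)$. For large $\kappa$, the agent $f_\kappa$ is therefore unstable on this network and stable on the complete graphs.

## 6. Conclusion

Among networks whose integral Laplacian has a simple zero eigenvalue, the MSF criterion of [6] is valid for all planar oscillators exactly under the assumption made there. Beyond that assumption, the set of irreducible factors is precisely the network information that local stability can detect. For a generic $N$-node network, it amounts to $(N-1)^2+1$ real parameters. With fewer almost everywhere analytic statistics, some oscillator makes every test almost as inaccurate as a coin toss.

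These are worst-case statements over the agents. They do not exclude accurate low-dimensional criteria for a particular agent, such as the Lorenz system, or in a particular regime of gains. It remains open how the number of parameters needed depends on the degree of the vector field, or on a bound for its Jacobian along the cycle.
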